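\documentclass[authoryear,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{graphicx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\W}[1]{\textsf{W[#1]}\xspace}
\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\XP}{\textsf{XP}\xspace}
\newcommand{\pNP}{\textsf{para-NP}\xspace}
\newcommand{\XNLP}{\textsf{XNLP}\xspace}
\newcommand{\CH}{1|\operatorname{chains},r_j,d_j|*}
\newcommand{\CHpq}{1|\operatorname{chains}(k),r_j,d_j,p_j\in\{p,q\}|*}
\DeclareMathOperator{\len}{len}
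\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\suf}{suf}
\DeclareMathOperator{\code}{code}

\begin{document}

\begin{frontmatter}

\title{Parameterized Complexity of Scheduling Chains with Few Job Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single-machine scheduling with chain precedences, release times and deadlines, parameterized by the number $\tau$ of job types $(r_j,d_j,p_j)$. Its complexity was left open by Dvořák, Novák, Šůcha, Knop and Hanen in their work on Robotic Process Automation. For any two fixed distinct processing times, we show that the problem is \W{1}-complete parameterized by $\tau$ plus the number of chains. For arbitrary processing times in binary and every fixed $\tau\ge3$, we solve it on $n$ jobs in time $\widetilde O(n^{(\tau-1)(\tau-2)+2})$. Any exponent below $(\tau-1)(\tau-2)$ would solve \textsc{Subset Sum} with target $T$ in time $T^{1-\varepsilon}$ times a polynomial, and would refute the hyperclique hypothesis. This holds even if all jobs but one have the same window size and the processing times are nearly equal. Finally, the problem is in deterministic logspace for each fixed $\tau$, so it is not \XNLP-hard parameterized by $\tau$ unless $\mathsf{L}=\mathsf{NL}$.
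\end{abstract}

\begin{keyword}
Scheduling \sep Chains \sep Job types \sep Parameterized Complexity \sep Fine-grained Complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

Robotic Process Automation (RPA) hands repetitive office work to software robots. The work arrives as items, waits in queues, and must be finished within a time set by a service level agreement. \citet{Dvorak26} model a robot as a single machine. An item is a job $j$ with a release time $r_j$, a deadline $d_j$ and a processing time $p_j$. A queue is a chain of precedence constraints, and the agreement determines the window size $d_j-r_j$. In the three-field notation, deciding whether all items can be served in time is the problem $\CH$.

Items that are loaded together share a time window, and items that undergo the same operation share a processing time. An instance with many jobs may therefore contain only a few distinct triples $(r_j,d_j,p_j)$. These triples are the \emph{job types}, and we denote their number by $\tau$. Without precedence constraints, the problem is fixed-parameter tractable in $\tau$. With arbitrary precedence constraints, it is \textsf{NP}-hard for a constant value of $\tau$. The case of chains is the first open question of \citet{Dvorak26}.

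Their main theorem shows that the problem is \XNLP-hard parameterized by the number $k$ of chains, even with two processing times and two window sizes. The proof gives each letter of a long word its own time window, so it uses unboundedly many types. We determine how much of this hardness remains when $\tau$ is a parameter as well, and how the running time depends on $\tau$.

\section{Related work}

\subsection*{Scheduling}
With equal processing times, the problem is polynomial-time solvable under any precedence constraints \citep{Simons78}. With two fixed non-unit processing times, it is \textsf{NP}-hard even without precedences \citep{Elffers14}. Like \citet{Dvorak26}, we use \emph{guard} jobs, whose windows leave them a single possible position. This device goes back at least to \citet{Lenstra77}.

\subsection*{Parameterized complexity}
The hardness result of \citet{Dvorak26} starts from the shuffle product problem, which was shown to be \W{2}-hard by \citet{Bevern16} and \XNLP-complete by \citet{BodlaenderMallem26}. \citet{Dvorak26} also give an $n^{O(k)}$ algorithm. They derive the two results on $\tau$ mentioned above from \citet{Knop19} and \citet{Hall92}. For independent jobs, \citet{Kaul24} extend fixed-parameter tractability in $\tau$ to the weighted number of tardy jobs. They also prove \W{1}-hardness in the number of distinct release times and due dates, using unboundedly many processing times. For chains and the parameter $\tau$, we know of no earlier hardness result and no earlier \XP algorithm.

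\subsection*{Running-time lower bounds}
Lower bounds on exponents for \textsc{Subset Sum} and for scheduling have usually been based on the Exponential Time Hypothesis (ETH) or its strong form \citep{Abboud19,Bringmann26}. Subexponential algorithms for \textsc{3-Sat} were reported in October 2026; see \citet{MIT26} and \citet{Molter26}. None of our results assumes ETH. We state our main lower bound as an unconditional implication between running times, and then give its consequences under other hypotheses.

\section{Contribution and outline}

We first strengthen the parameterization in the main theorem of \citet{Dvorak26}. For any fixed $p<q$, the problem $\CHpq$ with two window sizes is \W{1}-hard parameterized by $k+\tau$ (Theorem~\ref{thm:w1}). Thus it is not \FPT in $\tau$ unless $\FPT=\W{1}$, which answers their question. The move from \XNLP to \W{1} is necessary in two senses. This problem belongs to \W{1} (Theorem~\ref{thm:complete}). Moreover, even with arbitrary processing times and any number of chains, \XNLP-hardness in $\tau$ would imply $\mathsf L=\mathsf{NL}$ (Corollary~\ref{cor:noxnlp}).

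Our main result concerns the exponent of the running time. Put
\[
D=(\tau-1)(\tau-2).
\]
For each fixed $\tau\ge3$, we give an algorithm with exponent $D+2$ (Theorem~\ref{thm:xp}). In the other direction, an algorithm with exponent $\gamma\ge1$ solves \textsc{Subset Sum} in time $T^{\gamma/D}$ times a polynomial (Theorem~\ref{thm:transfer}). Hence the optimal exponent lies between $D$ and $D+2$, unless the dependence on $T$ in the algorithm of \citet{Bellman57} can be improved polynomially. Such an improvement would refute the hyperclique hypothesis. Coarser lower bounds follow from assumptions on \textsc{Clique} and \textsc{3-Sat} (Corollary~\ref{cor:quadratic}). In the hard instances all jobs but one have the same window size, the processing times are nearly equal, and the numbers are written in binary.

The exponent is quadratic for the following reason. At each of the $2\tau$ release times and deadlines, a schedule has completed some number of jobs of each type. Up to $\tau(\tau-1)$ of these counts can vary. Our reduction makes $D$ of them carry independent information, and our algorithm shows that it suffices to store $D+1$ of them.

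\begin{table}[ht]
\centering
\caption{Known results (top) and results of this paper (bottom). Here $D=(\tau-1)(\tau-2)$, the integers $p<q$ are fixed, and the hypotheses are stated in Section~\ref{sec:prelim}.}
\label{tab:results}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Problem & Parameter & Result & Reference\\
\midrule
$1|r_j,d_j|*$ & $\tau$ & \FPT & \citet{Knop19}\\
$1|\operatorname{prec},r_j,d_j|*$ & $\tau$ & \pNP-hard & \citet{Hall92}\\
$\CHpq$ & $k$ & \XNLP-complete & \citet{Dvorak26}\\
\midrule
$\CHpq$ & $k+\tau$ & \W{1}-complete & Theorems~\ref{thm:w1}, \ref{thm:complete}\\
$\CH$ & fixed $\tau\ge2$ & exponent at most $D+2$ & Theorem~\ref{thm:xp}\\
$\CH$ & fixed $\tau\ge3$ & exponent at least $D$ under (H1) or (H2) & Theorem~\ref{thm:transfer}\\
$\CH$ & $\tau$ & no exponent $o(\tau^2)$ under (H3) & Corollary~\ref{cor:quadratic}\\
$\CH$ & $\tau$ & not \XNLP-hard unless $\mathsf L=\mathsf{NL}$ & Corollary~\ref{cor:noxnlp}\\
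\bottomrule
\end{tabular}}
\end{table}

Table~\ref{tab:results} summarizes the results. Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:hard} contains the two reductions, and Section~\ref{sec:alg} contains the algorithms. Section~\ref{sec:rpa} returns to RPA, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection*{General notation}
We write $[a]=\{1,\dots,a\}$ and reserve $[a,b]$ for time intervals. Products and powers of words denote concatenation. Inequalities between matrices are entrywise.

\subsection*{Parameterized complexity}
We use the standard classes \FPT, \W{1}, \XNLP and \XP. Hardness for \XNLP refers to parameterized logspace reductions. On an input of length $N$ with parameter $k$, such a reduction uses $O(f(k)+\log N)$ space and outputs a parameter of at most $f(k)$, for a computable function $f$.

\subsection*{Running-time hypotheses}
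In \textsc{Subset Sum} we are given a target $T$ and $\nu$ integers from $[T]$, and we ask whether some of them sum to $T$. An $\ell$-clique in an $h$-uniform hypergraph is a set of $\ell$ vertices all of whose $h$-subsets are hyperedges. Below, $N$ is the number of vertices. Each of our conditional lower bounds on running time needs only one of the following assumptions.
\begin{enumerate}[label=(H\arabic*)]
\item For every $\varepsilon>0$, \textsc{Subset Sum} has no $T^{1-\varepsilon}\poly(\nu,\log T)$ algorithm.
\item For all $\ell>h\ge3$ and $\varepsilon>0$, $\ell$-cliques in $h$-uniform hypergraphs cannot be detected in time $O(N^{\ell-\varepsilon})$. This is the \emph{hyperclique hypothesis} \citep{Lincoln18}.
\item For every computable $F$, $\ell$-cliques in graphs cannot be detected in time $F(\ell)N^{o(\ell)}$. This follows from Szeider's $k\times k$ Clique Hypothesis; see \citet[Section~1.3]{Molter26}.
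\item For every $\varepsilon>0$, \textsc{3-Sat} with $s$ variables and clauses in total has no $2^{O(s^{1-\varepsilon})}$ algorithm. This is the Satisfiability Hypothesis of \citet{Stearns90}, in the form given by \citet{MIT26}.
\end{enumerate}

\subsection*{Scheduling}
An instance consists of $n$ jobs, listed chain by chain, with integers $r_j,d_j\ge0$ and $p_j\ge1$. Numbers are in binary unless stated otherwise. A schedule gives each job a start time $\sigma_j$ and a completion time $C_j=\sigma_j+p_j$. It is \emph{feasible} if every job runs inside its window $[r_j,d_j]$, no two jobs overlap, and each chain is processed in order. The instance is \emph{prec-consistent} if $j\prec j'$ implies $r_j+p_j\le r_{j'}$ and $d_j\le d_{j'}-p_{j'}$.

The data of type $t$ are denoted by $r_t,d_t,p_t$, and we write a chain as a word over the types. For a set or word $W$ of jobs, $\len(W)$ is its total processing time. An \emph{ideal} is a set of jobs closed under taking predecessors, that is, a union of prefixes of the chains. The notation $\widetilde O$ hides a factor polynomial in $\log(n+d_{\max})$.

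We state everything for feasibility. Capping all deadlines at a common value does not increase $\tau$, so binary search extends our running-time upper bounds to the minimization of $C_{\max}$.

\section{Hardness results}\label{sec:hard}

\subsection{\W{1}-hardness with two processing times}

We reduce from the following form of binary constraint satisfaction.

\begin{center}
\begin{tabular}{|r|p{0.8\textwidth}|}
\hline
&\textsc{Label Selection}\\\hline
Input:& Nonempty sets $V_1,\dots,V_\ell$, an integer $N$ in unary, and $h\ge1$ constraints. Constraint $i$ consists of distinct $a_i,b_i\in[\ell]$ and maps $f_i\colon V_{a_i}\to[N]$, $g_i\colon V_{b_i}\to[N]$.\\\hline
Output:& Are there $v_c\in V_c$, $c\in[\ell]$, with $f_i(v_{a_i})=g_i(v_{b_i})$ for all $i\in[h]$?\\\hline
\end{tabular}
\end{center}

This problem is \W{1}-hard parameterized by $\ell+h$, by the usual edge representation of \textsc{Multicolored Clique} \citep{Fellows09}. Take one set for each color class and one for the edges between each pair of classes. Then require every chosen edge to agree with the two chosen vertices of its colors.

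In our construction, each set $V_c$ becomes a chain that lists all its elements. The position of this chain at the time of the first guard selects an element.

\begin{construction}\label{con:w1}
Fix positive integers $p<q$. We write $\mathtt S$ for a \emph{short} job of length $p$ and $\mathtt L$ for a \emph{long} job of length $q$. There are $4h$ \emph{steps}. Step $j$ has an \emph{owner} $o(j)\in[\ell]$ and a \emph{correction} $\epsilon_j\colon V_{o(j)}\to\mathbb Z$. For $i\in[h]$ they are given by
\[
\begin{array}{c|cccc}
j&4i-3&4i-2&4i-1&4i\\\hline
o(j)&a_i&b_i&b_i&a_i\\
\epsilon_j&-f_i&g_i&-2g_i&2f_i
\end{array}
\]
Let $U=8hN+1$ and $\Lambda_j=U\cdot j(j+1)/2$ for $0\le j\le4h$. For $c\in[\ell]$ and $v\in V_c$, define the \emph{block} $W_c(v)$ and the \emph{selection chain} $Q_c$ by
\[
W_c(v)=\mathtt S\prod_{j:\,o(j)=c}\bigl(\mathtt L^{jU+\epsilon_j(v)}\,\mathtt S\bigr),
\qquad
Q_c=\prod_{v\in V_c}\bigl(W_c(v)\,\mathtt L^{\Lambda_{4h}+1}\bigr)^{q}.
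\]
The first product is taken in increasing order of $j$. We call the nonempty word $\mathtt L^{jU+\epsilon_j(v)}$ \emph{run} $j$ of the block. The total length of the selection chains is $qA$ for an integer $A$. Add a \emph{buffer chain} $\mathtt L^A$.

For $y\in[\ell+4h]$ let
\[
\theta_y=qA+3p(y-1)+q\Lambda_{\max\{0,y-\ell\}}.
\]
Add two guards of length $p$ with windows $[\theta_y,\theta_y+p]$ and $[\theta_y+2p,\theta_y+3p]$. The interval between them is \emph{slot} $y$. The guards form one more chain, ordered by time. All other jobs have the window $[0,H]$, where $H=2qA+2p(\ell+4h)$ is the total length of all jobs.
\end{construction}

\begin{lemma}\label{lem:w1}
The instance of Construction~\ref{con:w1} is feasible if and only if the \textsc{Label Selection} instance has a solution.
\end{lemma}
\begin{proof}
Given a choice $v_1,\dots,v_\ell$, write $e_j=\epsilon_j(v_{o(j)})$ and $E_j=e_1+\dots+e_j$, with $E_0=0$. Note that the time between slot $1$ and slot $\ell+j$ that belongs to neither a guard nor a slot is exactly $q\Lambda_j$, for $0\le j\le 4h$.

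Suppose that $v_1,\dots,v_\ell$ is a solution. Then $E_j\le0$ for all $j$, with equality for even $j$. First process, for each $c$, the part of $Q_c$ before the first copy of $W_c(v_c)$. Each of these parts has length divisible by $q$, so buffer jobs can fill the rest of $[0,qA]$ exactly. Put the initial short jobs of the selected blocks into slots $1,\dots,\ell$. Put the short job following run $j$ into slot $\ell+j$. Fill the remaining time between the guards with the runs $1,\dots,4h$, in this order. They contain $\Lambda_{4h}+E_{4h}=\Lambda_{4h}$ jobs, so they fit exactly.

We check the precedences. All runs start after slot $\ell$. Run $j$ ends before slot $\ell+j$, because $E_j\le0$. If $j$ is even, then $E_j=0$, so all later runs start after slot $\ell+j$. If $j$ is odd, then run $j+1$ belongs to another chain, and all runs after it start after slot $\ell+j+1$. Finally, process the remaining jobs after the last guard. The machine is never idle, so the schedule ends at time $H$.

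Conversely, consider a feasible schedule. One block from each selection chain gives $\ell+4h$ short jobs in total. Each block is followed by more than $\Lambda_{4h}$ long jobs, so $qA\ge p(\ell+4h)+q\Lambda_{4h}$, and the last guard ends by time $H$. All jobs therefore run in $[0,H]$, and the machine is never idle there. In particular, each slot holds a short job of a selection chain.

Any two blocks of a chain are separated by at least $\Lambda_{4h}+1$ long jobs, which do not fit between the first and the last slot. Thus each chain supplies the slots from at most one copy of one block. There are $\ell+4h$ slots, so every $Q_c$ has a block $W_c(v_c)$ all of whose short jobs are in slots.

No long job runs between slots $1$ and $\ell$, so these slots hold the $\ell$ initial short jobs. Hence there is a permutation $\pi$ of $[4h]$ such that slot $\ell+j$ holds the short job following run $\pi(j)$. The runs $\pi(1),\dots,\pi(j)$ lie between slot $1$ and slot $\ell+j$, which gives
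\[
\sum_{y=1}^{j}\bigl(\pi(y)U+e_{\pi(y)}\bigr)\le\Lambda_j .
\]
If $\{\pi(1),\dots,\pi(j)\}\ne[j]$, then the left side is at least $\Lambda_j+U-8hN>\Lambda_j$. So $\pi$ is the identity, and $E_j\le0$ for all $j$. Now suppose that $E_{4i-4}=0$. Then
\[
E_{4i-2}=g_i(v_{b_i})-f_i(v_{a_i})\qquad\text{and}\qquad E_{4i}=f_i(v_{a_i})-g_i(v_{b_i}).
\]
Both are nonpositive, so constraint $i$ holds and $E_{4i}=0$. By induction, all constraints hold.
\end{proof}

\begin{theorem}\label{thm:w1}
For any fixed positive integers $p<q$, the problem $\CHpq$ is \W{1}-hard parameterized by $k+\tau$, even with two window sizes and all numbers in unary.
\end{theorem}
\begin{proof}
Construction~\ref{con:w1} takes polynomial time and produces polynomially bounded numbers. It has $k=\ell+2$ and $\tau=2(\ell+4h)+2$, and its window sizes are $p$ and $H$. Correctness is Lemma~\ref{lem:w1}.
\end{proof}

Since $k+\tau$ is linear in $\ell+h$, the known method for sparse constraint satisfaction also gives a bound on the exponent.

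\begin{corollary}\label{cor:linear}
Under \textup{(H4)}, for fixed $p<q$ and $0<\varepsilon<1$, the problem $\CHpq$ has no algorithm with running time $2^{\poly(k+\tau)}n^{O((k+\tau)^{1-\varepsilon})}$.
\end{corollary}
\begin{proof}
Reduce a \textsc{3-Sat} instance of size $s$ to $3$-coloring a graph $G$ with $O(s)$ vertices and edges. We use the embedding theorem of \citet{Karthik24}. Given an even $y$ with $6\le y\le s$, it computes in polynomial time a $3$-regular graph $G'$ on at most $y$ vertices and nonempty connected sets $\psi(v)\subseteq V(G')$, for $v\in V(G)$, with two properties. The sets of adjacent vertices intersect or are joined by an edge, and every set $G_x=\{v:x\in\psi(v)\}$ has size $O((s/y)\log y)$.

For each vertex $x$ of $G'$, take the set of all maps $G_x\to[3]$. For each edge $xx'$, take the set of proper $3$-colorings of $G[G_x\cup G_{x'}]$, and answer no if it is empty. Require the coloring chosen for an edge to agree with those chosen for its ends. This \textsc{Label Selection} instance has a solution exactly when $G$ is $3$-colorable. Construction~\ref{con:w1} gives $k+\tau=O(y)$ and $\log n=O((s/y)\log y)$. The assumed algorithm then takes time $2^{\poly(y)+O(sy^{-\varepsilon}\log y)}$. For $y=\Theta(s^\delta)$ with $\delta>0$ small enough, this contradicts (H4).
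\end{proof}

\subsection{A quadratic lower bound on the exponent}

We now allow arbitrary processing times and use only one guard. Let $m=\tau-1\ge2$. Throughout this subsection, matrices have $m-1$ rows and $m$ columns, so they have exactly $D$ entries.

\begin{center}
\begin{tabular}{|r|p{0.8\textwidth}|}
\hline
&\textsc{Matrix Subset Sum}\\\hline
Input:& Matrices $a^1,\dots,a^\nu$ with entries in $\{2,\dots,B\}$, an integer matrix $b$ with $0\le b\le\sum_ca^c$, and $\kappa\in[\nu]$.\\\hline
Output:& Is there $S\subseteq[\nu]$ with $|S|=\kappa$ and $\sum_{c\in S}a^c=b$?\\\hline
\end{tabular}
\end{center}

Each matrix will become a chain that must run entirely before or entirely after the guard. Release times test the entries on and below the diagonal, and deadlines test the entries above it. These tests are only inequalities. A checksum, verified by the guard, forces all of them to be tight.

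We start with the numbers. Let
\[
Z=3m^2\nu B,\qquad K=5m^2\nu^2B,\qquad p_t=(K+1)^{t-1}K^{m-t}\quad(t\in[m]),
\]
so that $Kp_{t+1}=(K+1)p_t$. For a matrix $x$ and $i\in[m-1]$, put
\[
\pre_i(x)=\sum_{i'\le i}\ \sum_{t\le i'}x_{i',t}\,p_t,\qquad
\suf_i(x)=\sum_{i'\ge i}\ \sum_{t>i'}x_{i',t}\,p_t .
\]
Define the \emph{checksums}
\[
\chi_t(x)=\sum_{i=t}^{m-1}(m-i)\,x_{i,t}-\sum_{i=1}^{t}i\,x_{i,t+1}\quad(t\in[m-1]),\qquad \chi_m(x)=\chi_1(x).
\]
All these maps are linear. If $x\ge0$, then $|\chi_t(x)|$ is at most $m^2$ times the largest entry of $x$. Finally, let $\alpha$ be the matrix with
\[
\alpha_{i,t}=(m-i)(K+t)\ \text{ for }t\le i,\qquad \alpha_{i,t}=i(K-m+t)\ \text{ for }t>i.
\]

\begin{lemma}\label{lem:numbers}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $y_1,\dots,y_m$ are integers with $|y_t|<K$ and $\sum_ty_tp_t=0$, then all $y_t$ are zero.
\item For every $i\in[m-1]$, the sums $\sum_{t\le i}\alpha_{i,t}p_t$ and $\sum_{t>i}\alpha_{i,t}p_t$ have a common value $\lambda_i$.
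\item Every matrix $x$ satisfies
\[
\sum_{i=1}^{m-1}\pre_i(x)-\frac K{K+1}\sum_{i=1}^{m-1}\suf_i(x)=\sum_{t=1}^{m-1}\chi_t(x)\,p_t .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, let $t$ be the largest index with $y_t\ne0$. Dividing the equation by $K^{m-t}$ and reducing modulo $K$ shows that $K$ divides $y_t$, a contradiction.

(b) We have
\[
K+t=t(K+1)-(t-1)K,\qquad K-m+t=(m-t+1)K-(m-t)(K+1).
\]
Since $Kp_{t+1}=(K+1)p_t$, the following sums telescope:
\[
\sum_{t\le i}(K+t)p_t=i(K+1)p_i,\qquad \sum_{t>i}(K-m+t)p_t=(m-i)Kp_{i+1}.
\]
So both sums in the statement equal $i(m-i)(K+1)p_i$.

(c) An entry $x_{i,t}$ with $t\le i$ occurs in $m-i$ of the sums $\pre$, each time with weight $p_t$. An entry $x_{i,t+1}$ with $t\ge i$ occurs in $i$ of the sums $\suf$, each time with weight $p_{t+1}=\frac{K+1}Kp_t$.
\end{proof}

\begin{construction}\label{con:quad}
We use types $1,\dots,m$ with processing times $p_1,\dots,p_m$, and one guard $g$ with processing time $p_1$. Below, $t^y$ denotes $y$ consecutive jobs of type $t$. For a matrix $x$ of positive integers and $i\in[m-1]$, define the words
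\begin{align*}
L_i(x)&=i^{x_{i,i}}\,(i-1)^{x_{i,i-1}}\cdots1^{x_{i,1}}, & L(x)&=L_1(x)\cdots L_{m-1}(x)\;m,\\
R_i(x)&=m^{x_{i,m}}\,(m-1)^{x_{i,m-1}}\cdots(i+1)^{x_{i,i+1}}, & R(x)&=1\;R_1(x)\cdots R_{m-1}(x).
\end{align*}
Observe that $L_i(x)$ is followed in $L(x)$ by the letter $i+1$, and that $R_i(x)$ is preceded in $R(x)$ by the letter $i$.

For $c\in[\nu]$, create the \emph{item chain}
\[
Q_c=L(a^c)\;M_c\;R(a^c).
\]
Here $M_c$ is the nondecreasing word for which $Q_c$ has exactly $Z+\chi_t(a^c)$ letters $t$, for every $t\in[m]$. It exists because $L(a^c)R(a^c)$ contains each letter at most $mB$ times, whereas $Z+\chi_t(a^c)\ge2m^2B$.

Let $\bar b=\sum_ca^c-b$. All entries of $\alpha$ are at least $K-m>\nu B$, so we can also create the chain
\[
Q_0=L(\alpha-b)\;g\;R(\alpha-\bar b).
\]
Let $H$ be the total length of all jobs. Set $r_1=0$, $d_m=H$, and
\[
r_{i+1}=\pre_i(\alpha),\qquad d_i=H-\suf_i(\alpha)\qquad(i\in[m-1]).
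\]
The window of the guard is given by
\[
r_g=\len(L(\alpha-b))+\sum_{t=1}^m\bigl(\kappa Z+\chi_t(b)\bigr)p_t,\qquad d_g=r_g+p_1 .
\]
\end{construction}

\begin{example}
For $\tau=4$, the item chain of a $2\times3$ matrix $a$ is
\[
\underbrace{1^{a_{1,1}}}_{L_1}\ \underbrace{2^{a_{2,2}}1^{a_{2,1}}}_{L_2}\ 3\ M\ 1\ \underbrace{3^{a_{1,3}}2^{a_{1,2}}}_{R_1}\ \underbrace{3^{a_{2,3}}}_{R_2}.
\]
\end{example}

We record some properties of the instance. Since $b,\bar b\le\sum_ca^c$, we have $H>2\sum_i\lambda_i$. By Lemma~\ref{lem:numbers}(b), every type $t\in[m]$ has the same positive window size $H-\sum_i\lambda_i$. The processing times satisfy
\[
p_{\max}/p_{\min}=(1+1/K)^{m-1}\le1+2m/K\le1+1/B.
\]
Together, the item chains contain at most $\nu(Z+m^2B)<K$ jobs of each type, and $Q_0$ has $O(m^3K)$ jobs. Hence $n=O(m^5\nu^2B)$, and all numbers have $O(m\log K)$ bits.

\begin{lemma}\label{lem:quad}
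The instance of Construction~\ref{con:quad} is feasible if and only if the \textsc{Matrix Subset Sum} instance has a solution.
\end{lemma}
\begin{proof}
Let $S$ be a solution. Process the jobs from time $0$, without idle time, in the following order.
\begin{enumerate}
\item For $i=1,\dots,m-1$, \emph{left round} $i$ processes the words $L_i$ of $Q_0$ and of all $Q_c$ with $c\in S$.
\item Process the remaining predecessor of $g$, the rest of all $Q_c$ with $c\in S$, and then $g$.
\item Process $Q_0$ and all $Q_c$ with $c\in[\nu]\setminus S$ up to, but not including, their words $R_1$.
\item For $i=1,\dots,m-1$, \emph{right round} $i$ processes the words $R_i$ of the chains in step 3.
\end{enumerate}
This order respects the chains. By linearity of the checksums, the guard starts at $r_g$. Left round $i$ ends at $\pre_i(\alpha-b+\sum_{c\in S}a^c)=r_{i+1}$. Right round $i$ starts at $H-\suf_i(\alpha-\bar b+\sum_{c\notin S}a^c)=d_i$. A job of type $t$ belongs to no left round $i<t$ and to no right round $i\ge t$. It therefore runs inside $[r_t,d_t]$.

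Conversely, consider a feasible schedule. The guard has a predecessor of type $m$ and a successor of type $1$, so it runs inside $[r_m,d_1]$. Thus all jobs run in $[0,H]$, and the machine is never idle there.

\begin{claim}\label{cl:all}
Every item chain runs entirely before or entirely after $g$. If $S$ indexes those before $g$, then $|S|=\kappa$, and $\xi=\sum_{c\in S}a^c-b$ satisfies $\chi_t(\xi)=0$ for all $t$.
\end{claim}
\begin{proof}
Let $z_t$ be the number of jobs of type $t$ in item chains that run before $g$. As there is no idle time, $\sum_tz_tp_t=\sum_t(\kappa Z+\chi_t(b))p_t$. Both $z_t$ and $\kappa Z+\chi_t(b)$ are nonnegative and smaller than $K$. By Lemma~\ref{lem:numbers}(a),
\begin{equation}\label{eq:counts}
z_t=\kappa Z+\chi_t(b)\qquad(t\in[m]).
\end{equation}
In particular, $z_1=z_m$.

An item chain begins with $1$, ends with $m$, and contains equally many of these two letters. Deleting all other letters leaves a word
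\[
1^{y_1}\;m\;1^{y_2}\;m^{y_3}\;1\;m^{y_4}\qquad\text{with }y_1,y_4\ge2.
\]
Along this word, the excess of $1$'s over $m$'s can have interior local minima only with the values $y_1-1$ and $y_4-1$. So every nonempty proper prefix of an item chain has strictly more letters $1$ than letters $m$. As $z_1=z_m$, the part of each item chain before $g$ is either empty or the whole chain.

Now \eqref{eq:counts} reads $(|S|-\kappa)Z=\chi_t(b)-\chi_t(\sum_{c\in S}a^c)$. The right side has absolute value at most $2m^2\nu B<Z$, so both sides vanish.
\end{proof}

\begin{claim}\label{cl:ineq}
For every $i\in[m-1]$, we have $\pre_i(\xi)\ge0$ and $\suf_i(\xi)\le0$.
\end{claim}
\begin{proof}
A job that starts before $r_{i+1}\le r_m$ runs before $g$, so it belongs to $Q_0$ or to some $Q_c$ with $c\in S$. It lies in the prefix $L_1\cdots L_i$ of its chain, because the next job after this prefix has release time $r_{i+1}$. These jobs cover $[0,r_{i+1}]$. Hence
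\[
\pre_i(\alpha-b)+\sum_{c\in S}\pre_i(a^c)\ge\pre_i(\alpha),
\]
which is the first inequality.

A job that ends after $d_i\ge d_1$ runs after $g$, so it belongs to $Q_0$ or to an item chain outside $S$. It lies in the suffix $R_i\cdots R_{m-1}$ of its chain, because the job just before this suffix has deadline $d_i$. These jobs cover $[d_i,H]$. Hence
\[
\suf_i(\alpha-\bar b)+\sum_{c\notin S}\suf_i(a^c)\ge\suf_i(\alpha).
\]
Since $\sum_{c\notin S}a^c-\bar b=-\xi$, this is the second inequality.
\end{proof}

Apply Lemma~\ref{lem:numbers}(c) to $\xi$. The right side is zero by Claim~\ref{cl:all}, and the left side is a sum of nonnegative terms by Claim~\ref{cl:ineq}. So $\pre_i(\xi)=\suf_i(\xi)=0$ for all $i$. Taking differences gives
\[
\sum_{t\le i}\xi_{i,t}p_t=0\qquad\text{and}\qquad\sum_{t>i}\xi_{i,t}p_t=0\qquad(i\in[m-1]).
\]
As $|\xi_{i,t}|\le\nu B<K$, Lemma~\ref{lem:numbers}(a) yields $\xi=0$. Thus $S$ is a solution.
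\end{proof}

We reach ordinary \textsc{Subset Sum} by the standard method of splitting numbers into digits and guessing the carries.

\begin{lemma}\label{lem:digits}
Let $\tau\ge3$, and let $\beta\ge2$ be an integer with $\beta^D>T$. From a \textsc{Subset Sum} instance, one can compute at most $\nu^{D+1}$ instances of $\CH$, one of which is feasible if and only if the answer is yes. Each has $\tau$ types, $O(\tau^5\nu^2\beta)$ jobs, a common window size for all jobs but one, and $p_{\max}\le(1+1/\beta)p_{\min}$. The total time is $\nu^{D+1}\beta\cdot\poly(\tau,\nu,\log\beta)$.
\end{lemma}
\begin{proof}
Number the positions of a matrix by $0,\dots,D-1$. Let $\hat a^c$ hold the base-$\beta$ digits of the $c$-th number. Call a matrix $\hat b$ a \emph{candidate} if its entries lie in $\{0,\dots,\nu\beta-1\}$ and $\sum_y\hat b_y\beta^y=T$. A set $S$ is a solution exactly when $\sum_{c\in S}\hat a^c$ is a candidate. Each entry of a candidate is determined modulo $\beta$ by the earlier entries. So we can list all candidates by trying $\nu$ values at each position.

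For every candidate and every $\kappa\in[\nu]$, add $2$ to all entries of each $\hat a^c$ to get $a^c$, and add $2\kappa$ to all entries of $\hat b$ to get $b$. If $b\le\sum_ca^c$, apply Construction~\ref{con:quad} with $B=\beta+1$. Correctness follows from Lemma~\ref{lem:quad}.
\end{proof}

The next lemma uses the convexity encoding of \citet{Behrend46} in the manner of \citet{Abboud14} and \citet{Abboud19}. The method is theirs; we include a proof to obtain the bounds that we need.

\begin{lemma}\label{lem:clique}
There is a computable function $F$ such that, for $\ell>h\ge2$, detecting an $\ell$-clique in an $h$-uniform hypergraph reduces in time $F(\ell)N^{O(h)}$ to \textsc{Subset Sum} with $\nu\le F(\ell)N^h$ and $T\le F(\ell)N^{\ell+2}$.
\end{lemma}
\begin{proof}
Let $M=\lceil N^{1/\ell}\rceil$, and identify the vertices with distinct vectors in $\{0,\dots,M-1\}^\ell$. Put $\phi(v)=(v,\|v\|_2^2)$, $\mu=(M,\dots,M,\ell M^2)$ and $w=\binom{\ell-1}{h-1}$. Create an item for each pair $(i,v)$, where $i\in[\ell]$ and $v$ is a vertex. Also create an item for each pair $(I,\psi)$, where $I$ is an $h$-subset of $[\ell]$ and $\psi$ is a bijection from $I$ to a hyperedge. We require that exactly one item $(i,v_i)$ is chosen for each $i$, that exactly one item $(I,\psi_I)$ is chosen for each $I$, and that
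\[
w\bigl(\mu-\phi(v_i)\bigr)+\sum_{I\ni i}\phi(\psi_I(i))=w\mu\qquad(i\in[\ell]).
\]
By strict convexity of $\|\cdot\|_2^2$, this equation holds exactly when $\psi_I(i)=v_i$ for all $I\ni i$. So the requirements can be met exactly when there is an $\ell$-clique.

The requirements are linear equations with nonnegative coefficients, and they imply that $u=\ell+\binom\ell h$ items are chosen. We pack them into a single equation in a mixed radix. Each scalar equation gets one digit, with radix $u\rho+1$, where $\rho$ is its right side. Note that $\rho$ bounds all its coefficients. Add a leading digit that is $1$ in every item and $u$ in the target. This digit allows at most $u$ items, so there are no carries. Up to a factor depending on $\ell$, the target is at most $M^{\ell(\ell+2)}$, and $M\le2N^{1/\ell}$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Fix $\tau\ge3$, $\eta>0$ and $\gamma\ge1$, and let $D=(\tau-1)(\tau-2)$. Suppose that $\CH$ can be solved in time $\widetilde O(n^\gamma)$ on instances with $\tau$ job types in which all jobs but one have the same window size and $p_{\max}\le(1+\eta)p_{\min}$. Then
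\begin{enumerate}[label=\textup{(\alph*)}]
\item \textsc{Subset Sum} can be solved in time $T^{\gamma/D}\poly(\nu,\log T)$;
\item for all fixed $\ell>h\ge2$, $\ell$-cliques in $h$-uniform hypergraphs can be detected in time $O(N^{(\gamma/D)\ell+Ch})$, where $C$ is independent of $\ell$ and $h$.
\end{enumerate}
In particular, $\gamma\ge(\tau-1)(\tau-2)$ under either \textup{(H1)} or \textup{(H2)}.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:digits} with $\beta=\max\{\lfloor T^{1/D}\rfloor+1,\lceil1/\eta\rceil\}$. As $\tau$ is fixed, this gives polynomially many instances. Each has $O(\nu^2T^{1/D})$ jobs and numbers of $O(\log(\nu+T))$ bits. Solving all of them proves (a). Part (b) follows from (a) and Lemma~\ref{lem:clique}. If $\gamma<D$, then (a) contradicts (H1), and (b) contradicts (H2) for every $h\ge3$ once $\ell$ is large.
\end{proof}

\begin{corollary}\label{cor:quadratic}
Let $|\mathcal I|$ be the bit size of an instance of $\CH$. The following hold even if all jobs but one have the same window size.
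\begin{enumerate}[label=\textup{(\alph*)}]
\item Under \textup{(H3)}, there is no $f(\tau)|\mathcal I|^{o(\tau^2)}$ algorithm for any computable $f$.
\item Under \textup{(H4)}, there is no $2^{\poly(\tau)}|\mathcal I|^{O(\tau^{2-\varepsilon})}$ algorithm for any $0<\varepsilon<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both parts we use Lemma~\ref{lem:digits} with $\beta=\lfloor T^{1/D}\rfloor+1$.

(a) Start from Lemma~\ref{lem:clique} with $h=2$, and take $\tau=\lceil\ell^{1/4}\rceil+2$, so that $D=\Theta(\sqrt\ell)$. Up to computable factors in $\ell$, both the number of instances and their size are $N^{O(\sqrt\ell)}$. An algorithm with exponent $o(\tau^2)=o(\sqrt\ell)$ therefore contradicts (H3).

(b) The textbook reduction turns a \textsc{3-Sat} instance of size $s$ into \textsc{Subset Sum} with $\nu=O(s)$ and $\log T=O(s)$. Take $\tau=\lceil s^\delta\rceil+2$. We obtain $2^{O(\tau^2\log s)}$ instances of size $2^{O(s/\tau^2+\log s)}$. Solving them takes time $2^{\poly(\tau)+O(\tau^2\log s+s/\tau^{\varepsilon})}$, which contradicts (H4) for small $\delta>0$.
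\end{proof}

\section{Algorithmic results}\label{sec:alg}

Our algorithms describe a schedule by $2\tau$ ideals. We may assume that $r_t+p_t\le d_t$ for every type $t$, since otherwise the instance is infeasible. Each type has a \emph{release event} $t^-$ at time $r_t$ and a \emph{deadline event} $t^+$ at time $d_t$. Order the events by time, breaking ties arbitrarily, and denote this linear order by $<$.

\begin{definition}
A \emph{certificate} consists of an ideal $I_e$ for each event $e$, such that
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item any two of the ideals are comparable under inclusion;
\item $I_e$ contains no job of type $t$ if $e\le t^-$, and all jobs of type $t$ if $e\ge t^+$;
\item $\len(I_{t^+})-\len(I_{s^-})\le\max\{0,d_t-r_s\}$ for all types $s$ and $t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
An instance is feasible if and only if it has a certificate.
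\end{lemma}
\begin{proof}
Given a feasible schedule, let
\begin{equation}\label{eq:canonical}
I_{t^-}=\{j:\sigma_j<r_t\},\qquad I_{t^+}=\{j:C_j\le d_t\}.
\end{equation}
These sets are prefixes of the processing order, so they are ideals satisfying (C1). An event $e$ at time $\theta$ satisfies
\begin{equation}\label{eq:sandwich}
\{j:C_j\le\theta\}\subseteq I_e\subseteq\{j:\sigma_j<\theta\},
\end{equation}
which gives (C2). All jobs of $I_{t^+}\setminus I_{s^-}$ start at or after $r_s$ and end by $d_t$, which gives (C3).

Given a certificate, choose an order of the jobs that respects the chains and has every $I_e$ as a prefix. Start each job as early as this order and its release time allow. Let $j$ be a job of type $t$. Let $j'$ be the last job, up to and including $j$, that starts at its release time, and let $s$ be its type. If $W$ is the set of jobs from $j'$ to $j$, then $C_j=r_s+\len(W)$. By (C2), $j'\notin I_{s^-}$ and $j\in I_{t^+}$. Hence
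\[
0<\len(W)\le\len(I_{t^+})-\len(I_{s^-})\le\max\{0,d_t-r_s\},
\]
and so $C_j\le d_t$.
\end{proof}

\subsection{\XP algorithm parameterized by the number of job types}

Let $\tau\ge2$. A type $t$ is \emph{open} at an event $e$ if $t^-<e<t^+$. Let $c(e)$ be the number of types open at $e$. By (C2), $\len(I_e)$ is determined by $c(e)$ job counts. To approach the lower bound, we avoid storing these counts for two of the events.

A type $t$ \emph{spans} two consecutive events $u<v$ if $t^-\le u$ and $v\le t^+$. Fix consecutive events $u<v$ spanned by the largest number $\omega$ of types. By maximality, $u=s^-$ and $v=t^+$ for some types $s$ and $t$, possibly equal. Let $e^*$ be the event immediately before $u$ or the event immediately after $v$. At least one of these exists.

\begin{lemma}\label{lem:count}
We have $\sum_{e\notin\{v,e^*\}}c(e)\le D+1$.
\end{lemma}
\begin{proof}
View the types as intervals in the order of events. Two types contribute $2$ to $\sum_ec(e)$ if their intervals meet, and $0$ otherwise. Each of the $\tau-\omega$ types that do not span $u,v$ is disjoint from $s$ or from $t$, and both $s$ and $t$ span $u,v$. Therefore
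\[
\sum_ec(e)\le\tau(\tau-1)-2(\tau-\omega).
\]
Moreover, $c(v)=\omega-1$ and $c(e^*)\ge\omega-2$. Subtracting these leaves at most $\tau^2-3\tau+3=D+1$.
\end{proof}

Let $X$ consist of the jobs of type $s$ and all their successors. Let $Y$ consist of the jobs of type $t$ and all their predecessors.

\begin{lemma}\label{lem:normal}
A feasible instance has a certificate in which either $I_v$ is $I_u$ with one job removed, or $I_u\subseteq I_v$ and $I_v\setminus I_u=X\cap Y$.
\end{lemma}
\begin{proof}
Start with the certificate \eqref{eq:canonical}. Suppose that $I_v\subsetneq I_u$. Every job in the difference satisfies $\sigma_j<r_s\le d_t<C_j$, so there is exactly one such job.

Otherwise $I_u\subseteq I_v$. By (C2), $I_u\cap X=\emptyset$ and $Y\subseteq I_v$. Define the ideals $I_u'=I_v\setminus X$ and $I_v'=I_u'\cup Y$. Then
\[
I_u\subseteq I'_u\subseteq I'_v\subseteq I_v\qquad\text{and}\qquad I'_v\setminus I'_u=X\cap Y.
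\]
Replace $I_u,I_v$ by $I'_u,I'_v$. By \eqref{eq:sandwich}, the ideals of earlier events are contained in $I_u$, and those of later events contain $I_v$. So (C1) is preserved. Condition (C3) is preserved because the ideal of a release event grew and the ideal of a deadline event shrank.

For (C2), both new ideals contain all jobs whose deadline event precedes $u$, and no job whose release event follows $v$. The only other requirements are that $I'_u$ has no job of type $s$ and that $I'_v$ has all jobs of type $t$. Both hold by definition.
\end{proof}

\begin{theorem}\label{thm:xp}
The problem $\CH$ with $\tau\ge2$ job types and $\#p$ distinct processing times can be solved in time $\tau^{O(\tau)}\,\widetilde O(n^{E})$, where
\[
E=\min\bigl\{(\tau-1)(\tau-2)+2,\ (2\tau-2)\,\#p+1\bigr\}.
\]
\end{theorem}
\begin{proof}
For each of the $(2\tau)!$ orderings $e_1,\dots,e_{2\tau}$ of the events, we search for a certificate with $I_{e_1}\subseteq\dots\subseteq I_{e_{2\tau}}$. Such a family is described by giving each job a \emph{level} in $[2\tau+1]$, where $I_{e_y}$ is the set of jobs of level at most $y$. The sets are ideals exactly when the levels are nondecreasing along each chain. Condition (C2) restricts the level of each job separately. Call an assignment of levels \emph{admissible} if it meets these two requirements.

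Let $J_i$ be the set of the first $i$ jobs, listed chain by chain. An admissible assignment on $J_i$ has \emph{weights} $w_e=\len(I_e\cap J_i)$. Its \emph{state} consists of the level of job $i$ and of all weights except $w_{e^*}$. For each state that we reach, we store the best value of $w_{e^*}$ found. The best value is the largest if $e^*$ is a release event, and the smallest otherwise. We start with all weights zero and pass from $i$ to $i+1$ by trying all admissible levels for the next job. At stage $i$, we discard a state unless
\begin{equation}\label{eq:prune}
w_v-w_u\in\{\len(X\cap Y\cap J_i),\,0,\,-p_1,\dots,-p_\tau\}.
\end{equation}
We accept if some state at stage $n$, together with its stored value, satisfies (C3).

Every stored state and value comes from an admissible assignment, so acceptance yields a certificate. Conversely, a certificate from Lemma~\ref{lem:normal} satisfies \eqref{eq:prune} at every stage. The available transitions and the test \eqref{eq:prune} depend only on the stage and the state. By induction, each state of this certificate is therefore stored with a value at least as good as its own. A better value of $w_{e^*}$ preserves (C3), so we accept.

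At a fixed stage, $w_e$ is determined by the numbers of jobs of the $c(e)$ open types in $I_e\cap J_i$. It is also determined by the numbers of jobs of each processing time in this set. By \eqref{eq:prune}, $w_v$ has at most $\tau+2$ values once $w_u$ is known. So the number of states at a stage is at most
\[
(2\tau+1)(\tau+2)\prod_{e\notin\{v,e^*\}}(n+1)^{\min\{c(e),\#p\}}\le(2\tau+1)(\tau+2)(n+1)^{E-1},
\]
by Lemma~\ref{lem:count}. There are $n$ stages and at most $2\tau+1$ transitions per state, and we keep the states in a balanced search tree. Finally, $(n+1)^E\le2^{O(\tau)}n^E$, because $n\ge\tau$ and $E\le\tau^2$.
\end{proof}

For two processing times the exponent is at most $4\tau-3$, which is close to the lower bound of Corollary~\ref{cor:linear}. Each weight is also an integer between $0$ and $\sum_jp_j$, so the algorithm takes time $|\mathcal I|^{O(\tau)}$ on unary input. Thus a quadratic exponent requires both many processing times and binary encoding.

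\subsection{\W{1}-completeness}

\begin{theorem}\label{thm:complete}
For any fixed positive integers $p<q$, the problem $\CHpq$ is \W{1}-complete parameterized by $k+\tau$.
\end{theorem}
\begin{proof}
Hardness is Theorem~\ref{thm:w1}. For membership we use the characterization of \citet{Chen05}. A problem with parameter $\kappa$ is in \W{1} if, for some computable $f$, it is decided by a nondeterministic random access machine with two properties. Its running time, register indices and stored numbers are at most $f(\kappa)\poly(|\mathcal I|)$, and all its guesses are among its last $f(\kappa)$ steps.

Deterministically sort the events and compute the length of every prefix of every chain. Compute also the first and last position of each type in each chain, and the right sides of (C3), capped at $qn$. Then guess the $2\tau k$ prefixes that make up the ideals $I_e$. Conditions (C1)--(C3) can be checked with $\poly(k,\tau)$ lookups, additions and comparisons. Correctness is Lemma~\ref{lem:cert}.
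\end{proof}

\subsection{Logarithmic space for a fixed number of job types}

Different chains interact only through sums of job counts. We can therefore use a generating function, as in the logspace algorithm of \citet{Kane10} for unary \textsc{Subset Sum}. We use the fact that sums and products of lists of binary integers are computable in deterministic logspace \citep{Chiu01}.

\begin{theorem}\label{thm:logspace}
For every fixed $\tau$, the problem $\CH$ with at most $\tau$ job types is in $\mathsf L$.
\end{theorem}
\begin{proof}
Enumerate the orderings $e_1,\dots,e_{2\tau}$ of the events and all tables $z=(z_{e,t})$ with entries in $\{0,\dots,n\}$. The entry $z_{e,t}$ is the intended number of jobs of type $t$ in $I_e$. Conditions (C2) and (C3) depend only on the table and can be checked in logspace. It remains to decide whether some ideals $I_{e_1}\subseteq\dots\subseteq I_{e_{2\tau}}$ have table $z$.

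Let $\code(z)$ be the number whose base-$(n+1)$ digits are the entries of $z$. It is polynomially bounded. A \emph{cutting} $\zeta$ of a chain $Q$ is a sequence of $2\tau$ nested prefixes of $Q$. It has its own table, whose code we denote by $\code(\zeta)$. If we choose one cutting for each chain, their codes add without carries. The number of such choices is at most $\prod_Q(|Q|+1)^{2\tau}\le2^{2\tau n}$. Put $x=2^{2\tau n+1}$ and
\[
\Pi=\prod_Q\ \sum_{\zeta\text{ cutting of }Q}x^{\code(\zeta)}.
\]
The base-$x$ digit of $\Pi$ at position $\code(z)$ is the number of choices with table $z$. Each factor is a sum of polynomially many numbers with polynomially many bits, and these numbers can be listed in logspace. Logspace functions are closed under composition, so we can test in logspace whether this digit is nonzero.
\end{proof}

\begin{corollary}\label{cor:noxnlp}
Unless $\mathsf L=\mathsf{NL}$, the problem $\CH$ is not \XNLP-hard parameterized by $\tau$.
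\end{corollary}
\begin{proof}
Directed reachability with a constant parameter belongs to \XNLP. A parameterized logspace reduction from it uses logarithmic space and outputs instances with a bounded number of types. By Theorem~\ref{thm:logspace}, this would put an $\mathsf{NL}$-complete problem in $\mathsf L$.
\end{proof}

\section{Consequences for designing RPA scheduling algorithms}\label{sec:rpa}

\citet{Dvorak26} suggest forming jobs so that $\tau$ stays small, or limiting the number $k$ of queues on a machine. Theorem~\ref{thm:xp} shows that a constant $\tau$ gives polynomial time even when the queue orders must be respected. Theorem~\ref{thm:w1} shows that the two measures together do not give fixed-parameter tractability, unless $\FPT=\W{1}$. This is so although release times and deadlines never decrease along the chains of Construction~\ref{con:w1}, as one expects in a queue. Construction~\ref{con:quad} does not have this monotonicity.

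Both constructions use long chains, and neither is prec-consistent. The hardness for the parameter $k$ extends to prec-consistent instances \citep{Dvorak26}. The hardness for $\tau$ does not, again unless $\FPT=\W{1}$.

\begin{observation}
The problem $\CH$ is \FPT parameterized by $\tau$ plus the largest number of jobs in a chain. In particular, it is \FPT parameterized by $\tau$ on prec-consistent instances.
\end{observation}
\begin{proof}
Try all orderings of the events, as in Theorem~\ref{thm:xp}. For each word that occurs as a chain and each admissible assignment of levels to it, take a nonnegative integer variable counting the chains that use this assignment. The variables of a word must sum to its multiplicity, and (C3) is linear in the variables. The number of variables is bounded by a function of the parameters, so the algorithm of \citet{Lenstra83} applies. In a prec-consistent instance, release times strictly increase along a chain, so a chain has at most $\tau$ jobs.
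\end{proof}

\section{Conclusion}\label{sec:conclusion}

Scheduling chains with time windows is \W{1}-hard and in \XP parameterized by the number of job types. For fixed $\tau\ge3$ and binary input, its optimal exponent lies between $(\tau-1)(\tau-2)$ and $(\tau-1)(\tau-2)+2$, where the lower bound assumes (H1) or (H2).

Three questions remain. First, can the gap of two be closed? Already for three types, our bounds are $n^2$ and $n^4$. Second, does Theorem~\ref{thm:transfer} have a converse, so that a faster algorithm for \textsc{Subset Sum} would give a faster scheduling algorithm? Third, is the problem in \W{1} when the parameter is $\tau$ alone?

\end{document}
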